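# Entropy bounds for monotonicity testing without independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Chazelle showed that monotonicity of a function $f:[n]^d\to\mathbb R$ can be tested with $O(2^dH/\varepsilon)$ queries under a known product distribution of entropy $H$. Chakrabarty, Dixit, Jha and Seshadhri removed the factor $2^d$. This paper removes the assumption that the coordinates are independent. For a mixture of $k$ product distributions, each of entropy at most $H$, we give a tester with $O(k(H+d)\log(2d)/\varepsilon)$ queries, and $O(H/\varepsilon)$ queries when $k=1$. For an arbitrary known distribution we give a tester whose complexity is polynomial in $d$, the entropy, $1/\varepsilon$, and a measure of dependence between the coordinates. This covers all hidden Markov models. The testers are non-adaptive with one-sided error, and we prove that such testers need polynomially many queries in $k$.

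*Keywords:* Property testing; Monotonicity; Entropy; Mixture models

## 1. Introduction

A monotonicity tester reads a few values of a function $f:[n]^d\to\mathbb R$, where $[n]=\{1,\dots,n\}$ and the cube is ordered coordinatewise. It must accept if $f$ is monotone. It must reject with good probability if every monotone function differs from $f$ on a set of weight at least $\varepsilon$. Weight is measured by a distribution $\mathcal D$, which in this paper is known to the tester. We ask which features of $\mathcal D$ control the number of queries.

For product distributions the answer is well understood. Ailon and Chazelle [1] proved the bound $O(2^dH/\varepsilon)$, where $H$ is the Shannon entropy of $\mathcal D$. For the uniform distribution, Chakrabarty and Seshadhri proved the upper bound $O(d\log n/\varepsilon)$ [5] and the lower bound $\Omega((d\log n-\log(1/\varepsilon))/\varepsilon)$ [6]. Chakrabarty, Dixit, Jha and Seshadhri [4] obtained $O(\Delta^*/\varepsilon)$ for every product distribution, where $\Delta^*\le H$ is the sum of the expected depths of optimal search trees for the marginals. They also showed that this dependence on $\mathcal D$ is optimal under a stability condition.

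The extension to dependent coordinates is posed as an open problem in [1]. The distribution-free tester of Halevy and Kushilevitz [13] applies, but it makes $O(2^d\log^d n/\varepsilon)$ queries. We know of no published bound polynomial in $d$ even for general mixtures of two product distributions.

It is not enough to test each component of a mixture, because the violations may run from one component to another. Comparing independent samples does not suffice either. On $\{0,1\}^d$, the product distributions with biases $1/3$ and $2/3$ can be coupled so that $x\le y$ always holds, yet independent samples satisfy $x\le y$ with probability $(8/9)^d$. Our main result is that the entropy bound nevertheless survives.

**Theorem 1.** *Let $\mathcal D$ be a known mixture, with arbitrary weights, of $k$ product distributions on $[n]^d$, each of entropy at most $H$. Then monotonicity over $([n]^d,\mathcal D)$ has a non-adaptive, one-sided tester with expected query complexity*
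$$O\!\left(\frac{H+(k-1)(H+d)\log(2d)}{\varepsilon}\right).$$

For $k=1$ this is the entropy bound of [4]; the improvement lies in the class of distributions. For each fixed $k$ and $n\ge 2$ the bound is $O(d\log(2d)\log n/\varepsilon)$. By [6], this is optimal in the worst case up to the factor $\log(2d)$, whenever $n^{-d/2}\le\varepsilon\le\varepsilon_0$ for a suitable constant $\varepsilon_0$. If all mixture weights are $\Omega(1/k)$, then $H$ may be taken to be the entropy of $\mathcal D$ itself.

The second result assumes nothing about $\mathcal D$. For $X\sim\mathcal D$ and $0\le a\le d$, put
$$\beta_a(v)=\max_u\Pr[X_{>a}=v\mid X_{\le a}=u],\qquad W=\max_a\sum_v\beta_a(v),$$
where $u$ ranges over prefixes of positive probability. Thus $\log W$ is the largest *maximal leakage* [14] from a prefix of $X$ to the remaining coordinates. Product distributions are exactly those with $W=1$.

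**Theorem 2.** *Let $\mathcal D$ be any known distribution on $[n]^d$, and let $H$ be its entropy. Then monotonicity over $([n]^d,\mathcal D)$ has a non-adaptive, one-sided tester with expected query complexity*
$$O\!\left(\frac{W^2d^3\min\{\log n,\;H/\varepsilon\}}{\varepsilon}\right).$$

Suppose $X$ is the output of a hidden Markov model with $w$ states. Every conditional law of $X_{>a}$ given $X_{\le a}$ is then a convex combination of $w$ fixed laws, so $W\le w$. Hence $O(w^2d^3\log n/\varepsilon)$ queries suffice, with no assumption of stationarity, positivity or mixing.

Both testers are *pair testers*: they choose pairs of points in advance and compare the two values in each pair. Among pair testers, the exponent of $k$ in Theorem 1 is the best possible.

**Theorem 3.** *For every $\delta>0$ and infinitely many $k$, there is a mixture of $k$ point masses on $\{0,1\}^d$, with $d\le k^\delta$, for which the following holds at $\varepsilon=1/4$. Every pair tester uses $\Omega(k^{1-\delta})$ pairs in expectation, and every non-adaptive one-sided tester makes $\Omega(k^{1/2-\delta})$ queries in expectation.*

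Since $W\le k$ here, a polynomial dependence on $W$ is also necessary in Theorem 2.

The proof of Theorem 1 has two main ingredients. Lemma 14 shows that a monotone transport between two product measures can be carried out through their coordinatewise interpolations without overloading any point. Lemma 12 shows that a monotone correction of a function changes slowly along this interpolation.

Several supporting ideas come from earlier work. Matchings weighted by the size of the violation are from [4,5], and are used in [3] to pass from Boolean to real ranges. The routing view of monotonicity goes back to Lehman and Ron [15], and the search tree test is from [4]. Correcting one axis at a time is the method of [8,12], used for $L_1$ distance in [2,10]. Other sources are credited where they are used.

Section 2 reduces testing to an inequality. Sections 3 and 4 treat the line and product distributions, and Section 5 proves Theorem 1. Theorems 2 and 3 are proved in Sections 6 and 7. Sections 8 and 9 contain two postponed proofs, and Section 10 lists open problems.

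## 2. Preliminaries

Logarithms are base 2, $H(\cdot)$ denotes entropy, and $t_+=\max\{t,0\}$. A *measure* is a nonnegative function on a finite set. Its total mass is $|\sigma|$, and $\sigma\le\mu$ is meant pointwise. We write
$$\langle\sigma,h\rangle=\sum_x\sigma(x)h(x),\qquad \|h\|_\mu=\langle\mu,|h|\rangle .$$

**Definition 4.** A pair $x\le y$ is *violating* if $f(x)>f(y)$. The function $f$ is *$\varepsilon$-far* if $\mathcal D(\{f\ne g\})\ge\varepsilon$ for all monotone $g$. A *one-sided tester* always accepts monotone functions, and rejects $\varepsilon$-far functions with probability at least $2/3$. Only queries to $f$ are counted.

We use the standard fact that a function with no violating pair inside a subset of the cube agrees on that subset with some monotone function [11].

**Definition 5.** A *monotone coupling* of $\sigma$ and $\tau$ is a measure on pairs $x\le y$ with marginals $\sigma$ and $\tau$. If one exists we write $\sigma\preceq\tau$.

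If $\sigma\preceq\tau$ and $g$ is monotone, then $\langle\sigma,g\rangle\le\langle\tau,g\rangle$.

**Definition 6.** A *network* is a measure $c$ on pairs $u<v$, which are called *arcs*. Put
$$V_c(h)=\sum_{u<v}c(u,v)\,(h(u)-h(v))_+ .$$
The network *carries* $(\sigma,\tau)$ if $\langle\sigma,h\rangle-\langle\tau,h\rangle\le V_c(h)$ for every real function $h$. It *connects $\mu$ to $\nu$* if it carries every $(\sigma,\tau)$ with $\sigma\le\mu$, $\tau\le\nu$ and $\sigma\preceq\tau$.

Carrying is preserved under sums and nonnegative multiples of triples $(c,\sigma,\tau)$.

**Definition 7.** A *witness* for $f$ is a pair $\sigma\preceq\tau$ with $\sigma,\tau\le\mathcal D$ such that every monotone coupling of $\sigma$ and $\tau$ is supported on violating pairs.

The next lemma is proved in Section 8.

**Lemma 8.** *(a) If $f$ is $\varepsilon$-far, it has a witness with $|\sigma|\ge\varepsilon/2$.*

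*(b) Let $\pi$ be a monotone coupling of a witness, and let $\pi'\le\pi$ be a measure. If $c$ carries the two marginals of $\pi'$, then the violating arcs have $c$-mass at least $|\pi'|$.*

All our testers are instances of one algorithm.

**network-test** $(f,c,\gamma)$

```
1  select each arc (u,v) independently with probability min{1, 2c(u,v)/γ}
2  query f at both ends of every selected arc
3  if a selected arc is violating then output REJECT
4  else output ACCEPT
```

The algorithm makes at most $4|c|/\gamma$ queries in expectation and never rejects a monotone function. If the violating arcs have $c$-mass at least $\gamma$, it rejects with probability at least $1-e^{-2}>2/3$. Taking $\gamma=\varepsilon/2$ and applying Lemma 8 gives the following.

**Corollary 9.** *A network $c$ connecting $\mathcal D$ to itself yields a non-adaptive one-sided tester with at most $8|c|/\varepsilon$ expected queries.*

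For $S\subseteq[d]$, the *hybrid* $z_S(x,y)$ is the point that agrees with $y$ on $S$ and with $x$ elsewhere. If $x\le y$, then $x\le z_S(x,y)\le y$.

**Lemma 10.** *Let $(X,Y)$ have maximum entropy among the monotone couplings of two probability distributions. For every $S$, the variables $X$ and $Y$ are conditionally independent given $Z=z_S(X,Y)$.*

**Proof.** Given $Z$, draw $X'$ and $Y'$ independently from the conditional laws of $X$ and $Y$. The marginals are unchanged, $X'\le Z\le Y'$, and $z_S(X',Y')=Z$. Hence
$$H(X',Y')=H(Z)+H(X|Z)+H(Y|Z)=H(X,Y)+I(X;Y|Z).$$
Maximality forces $I(X;Y|Z)=0$. □

## 3. A property tester for the line

Fix a binary search tree $T$ with node set $[n]$ and root at depth 0. For a measure $p$ on $[n]$, define the network $c_p$ as follows: for every node $u$ and every proper ancestor $v$ of $u$, the arc between them has mass $p(u)$. Then
$$|c_p|=\sum_up(u)\,\mathrm{depth}(u).$$

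For a distribution $p$, let $T(p)$ be the tree obtained by placing a weighted median at the root and recursing [16]. The mass of a subtree at least halves with each level, so in $T(p)$
$$\mathrm{depth}(u)\le\log(1/p(u)).\tag{1}$$

For strictly positive $p$, the *isotonic regression* $R_ph$ is the nondecreasing function $g$ minimizing $\langle p,(h-g)^2\rangle$. We use two standard descriptions of it [19, Chapter 1]. First, a nondecreasing $g$ equals $R_ph$ if and only if
$$\langle p,(h-g)(g'-g)\rangle\le0\quad\text{for all nondecreasing }g'.\tag{2}$$
Second,
$$(R_ph)(u)=\max_{a\le u}\ \min_{b\ge u}\ \frac{\sum_{v=a}^bp(v)h(v)}{\sum_{v=a}^bp(v)} .$$
The second description shows that $R_p$ preserves order: $h\le h'$ implies $R_ph\le R_ph'$. Taking $g'=g\pm1$ in (2) gives $\langle p,R_ph\rangle=\langle p,h\rangle$.

**Lemma 11.** *Let $p,p'$ be strictly positive, and let $h,h':[n]\to\mathbb R$.*

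*(a) $\|(R_ph-R_ph')_+\|_p\le\|(h-h')_+\|_p$. In particular, $\|R_ph-R_ph'\|_p\le\|h-h'\|_p$.*

*(b) $\|h-R_ph\|_p\le2V_{c_p}(h)$.*

*(c) If $|p'(u)-p(u)|\le\delta p(u)$ for all $u$, then $\|R_{p'}h-R_ph\|_p\le\delta\|h-R_{p'}h\|_p$.*

**Proof.** (a) This is the argument of Crandall and Tartar [7]. Order preservation gives
$$(R_ph-R_ph')_+\le R_p(\max\{h,h'\})-R_ph'.$$
The $p$-weighted sum of the right side is $\|(h-h')_+\|_p$.

(b) Define $g$ from the root down. Let $g(u)$ be the number closest to $h(u)$ that is at least $g(v)$ for all ancestors $v<u$, and at most $g(v)$ for all ancestors $v>u$. By induction $g$ is monotone on the ancestors of $u$, so this number exists. The lowest common ancestor of two nodes lies between them, so $g$ is nondecreasing.

A second induction shows that $g(u)$ is at most the maximum of $h$ over $u$ and its smaller ancestors. Likewise, $g(u)$ is at least the minimum of $h$ over $u$ and its larger ancestors. Summing over ancestors $v$ of $u$, we get
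$$|g(u)-h(u)|\le\sum_{v<u}(h(v)-h(u))_++\sum_{v>u}(h(u)-h(v))_+ .$$
Therefore
$$\|h-g\|_p\le V_{c_p}(h).\tag{3}$$
Since $R_pg=g$, part (a) gives $\|h-R_ph\|_p\le2\|h-g\|_p$.

(c) Let $g=R_{p'}h$ and $\tilde h=g+(p'/p)(h-g)$. Then $p(\tilde h-g)=p'(h-g)$, so $g=R_p\tilde h$ by (2). By (a),
$$\|g-R_ph\|_p\le\|\tilde h-h\|_p\le\delta\|h-g\|_p.\qquad\square$$

Inequality (3) holds for every measure $p$, positive or not. If $\sigma,\tau\le p$ and $\sigma\preceq\tau$, then
$$\langle\sigma-\tau,h\rangle\le\langle\sigma-\tau,h-g\rangle\le\|h-g\|_p\le V_{c_p}(h).$$
Thus **$c_p$ connects $p$ to itself**. Together with (1) and Corollary 9, this gives the known $O(H/\varepsilon)$ tester for the line.

## 4. A property tester for product distributions

Fix search trees $T_1,\dots,T_d$ and a product measure $\lambda=\lambda_1\times\dots\times\lambda_d$. On each line in direction $i$, place the network $c_{\lambda_i}$ for the tree $T_i$, multiplied by $\prod_{l\ne i}\lambda_l(x_l)$, where $x$ is any point of the line. Let $c_\lambda$ be the sum over all lines. Write $V_\lambda=V_{c_\lambda}=\sum_iV_{\lambda,i}$, where
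$$V_{\lambda,i}(h)=\sum_{u<v}c_{\lambda_i}(u,v)\,\big\|(h|_{x_i=u}-h|_{x_i=v})_+\big\|_{\prod_{l\ne i}\lambda_l}.\tag{4}$$
If the $\lambda_i$ are probability distributions, then $|c_\lambda|=\sum_i|c_{\lambda_i}|$.

For strictly positive $\lambda$, let $R_{\lambda,i}$ apply $R_{\lambda_i}$ on every line in direction $i$. Put $R_\lambda=R_{\lambda,d}\circ\dots\circ R_{\lambda,1}$.

**Lemma 12.** *Let $\lambda$ be a strictly positive product measure.*

*(a) $R_\lambda h$ is monotone, and $\|h-R_\lambda h\|_\lambda\le2V_\lambda(h)$.*

*(b) Let $\lambda'$ be a product measure with $|\lambda'_i(u)-\lambda_i(u)|\le\delta\lambda_i(u)$ for all $i,u$, where $\delta\le1/(2d)$. Then $\|R_{\lambda'}h-R_\lambda h\|_\lambda\le4\delta V_{\lambda'}(h)$.*

**Proof.** (a) Let $l\ne i$. The operator $R_{\lambda,l}$ acts in the same way on all slices $\{x_i=u\}$. Since it preserves order, it preserves monotonicity in direction $i$. Hence $R_\lambda h$ is monotone. By (4) and Lemma 11(a), $R_{\lambda,l}$ does not increase $V_{\lambda,i}$.

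Put $h_0=h$ and $h_i=R_{\lambda,i}h_{i-1}$. Applying Lemma 11(b) on each line gives
$$\sum_i\|h_{i-1}-h_i\|_\lambda\le2\sum_iV_{\lambda,i}(h_{i-1})\le2V_\lambda(h),\tag{5}$$
and (a) follows.

(b) Define $h'_i$ in the same way from $\lambda'$, and let $e_i=R_{\lambda,d}\cdots R_{\lambda,i+1}h'_i$. Then $e_0=R_\lambda h$ and $e_d=R_{\lambda'}h$. By Lemma 11(a) and (c),
$$\|e_i-e_{i-1}\|_\lambda\le\|R_{\lambda',i}h'_{i-1}-R_{\lambda,i}h'_{i-1}\|_\lambda\le\delta\|h'_{i-1}-h'_i\|_\lambda .$$
We have $\lambda'\ge(1-\delta)^d\lambda\ge\lambda/2$. Sum over $i$ and apply (5) to $\lambda'$. □

As on the line, part (a) shows that **$2c_\lambda$ connects $\lambda$ to itself**. This conclusion does not need positivity: add $\eta>0$ to every $\lambda_i(u)$, keep the trees fixed, and let $\eta\to0$.

For a product distribution $\lambda$, the trees $T(\lambda_i)$ give $|c_\lambda|\le H(\lambda)$, and optimal trees give $|c_\lambda|=\Delta^*$. This recovers the monotonicity tester bound of [4]. Part (b) lets us go further.

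## 5. A property tester for mixtures

Let $\mu,\nu$ be product measures, and fix trees $T_1,\dots,T_d$. Let $L$ be the smallest power of two with $L\ge2d$, and let $N=L^2$. Define
$$\lambda^j=\prod_{i=1}^d\Big(\big(1-\tfrac jN\big)\mu_i+\tfrac jN\nu_i\Big)\quad(0\le j\le N),\qquad\delta_j=\frac1{\min\{j,N-j\}}\quad(0<j<N),$$
and
$$c_{\mu,\nu}=4c_{\lambda^L}+4c_{\lambda^{N-L}}+4\sum_{j=L}^{N-L-1}\delta_j\,c_{\lambda^{j+1}}.\tag{6}$$
The tester for $\mathcal D=\sum_{a=1}^kw_a\mu^a$ is the following.

**mixture-test** $(f,\mathcal D,\varepsilon)$

```
1  c ← 0
2  for each a:
       add 2 w_a · c_{μ^a} to c, using the trees T(μ^a_i)
3  for each ordered pair a ≠ b:
       add max{w_a, w_b} · c_{μ^a,μ^b} to c, using the trees T((μ^a_i + μ^b_i)/2)
4  run network-test(f, c, ε/2)
```

We count the queries first. Let $\mu,\nu$ be two components. By (1), for every $j$,
$$|c_{\lambda^j}|\le\sum_{i,u}(\mu_i(u)+\nu_i(u))\log\frac2{\mu_i(u)+\nu_i(u)}\le H(\mu)+H(\nu)+2d .$$
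The coefficients in (6) sum to $O(\log(2d))$. Writing $H_a=H(\mu^a)$, we get
$$|c|\le2\sum_aw_aH_a+O(\log(2d))\sum_{a\ne b}(w_a+w_b)(H_a+H_b+2d).\tag{7}$$
Since $\sum_{a\ne b}(w_a+w_b)=2(k-1)$, the query complexity is as stated in Theorem 1.

If all weights are $\Omega(1/k)$, then $\sum_aw_aH_a\le H(\mathcal D)$ implies $\sum_aH_a=O(kH(\mathcal D))$. In that case (7) gives the same bound with $H=H(\mathcal D)$.

Correctness rests on the next lemma.

**Lemma 13.** *The network $c_{\mu,\nu}$ connects $\mu$ to $\nu$.*

Its proof uses the following interpolation result, which is proved in Section 9.

**Lemma 14.** *Let $\mu,\nu$ be strictly positive product measures. If $\sigma\le\mu$, $\tau\le\nu$ and $\sigma\preceq\tau$, then there is a measure $\rho$ with*
$$\sigma\preceq\rho\preceq\tau\qquad\text{and}\qquad\rho\le\prod_{i=1}^d\frac{\mu_i+\nu_i}2 .$$

**Proof of Lemma 13.** By the perturbation used in Section 4, we may assume that $\mu,\nu$ are strictly positive. Let $\sigma\le\mu$, $\tau\le\nu$ and $\sigma\preceq\tau$. The coordinatewise average of $\lambda^j$ and $\lambda^{j'}$ is $\lambda^{(j+j')/2}$, and $N$ is a power of two. Repeated bisection with Lemma 14 therefore gives
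$$\sigma=\rho_0\preceq\rho_1\preceq\dots\preceq\rho_N=\tau,\qquad\rho_j\le\lambda^j .$$

Fix $h$, and let $g_j=R_{\lambda^j}h$. Each $g_j$ is monotone. Since $(1-1/L)^d\ge1/2$, we have $\sigma\le2\lambda^L$ and $\tau\le2\lambda^{N-L}$. By Lemma 12(a),
$$\langle\sigma,h\rangle\le\langle\sigma,g_L\rangle+4V_{\lambda^L}(h)\le\langle\rho_L,g_L\rangle+4V_{\lambda^L}(h),\tag{8}$$
$$\langle\rho_{N-L},g_{N-L}\rangle\le\langle\tau,g_{N-L}\rangle\le\langle\tau,h\rangle+4V_{\lambda^{N-L}}(h).\tag{9}$$

For $L\le j<N-L$ we have $\delta_j\le1/(2d)$ and
$$|\lambda_i^{j+1}(u)-\lambda_i^j(u)|\le\frac{\mu_i(u)+\nu_i(u)}N\le\delta_j\lambda_i^j(u).$$
Using $\rho_j\le\lambda^j$, then $\rho_j\preceq\rho_{j+1}$ and Lemma 12(b), we obtain
$$\langle\rho_j,g_j\rangle\le\langle\rho_j,g_{j+1}\rangle+\|g_j-g_{j+1}\|_{\lambda^j}\le\langle\rho_{j+1},g_{j+1}\rangle+4\delta_jV_{\lambda^{j+1}}(h).\tag{10}$$
Adding (8), (9) and all instances of (10) gives $\langle\sigma,h\rangle-\langle\tau,h\rangle\le V_{c_{\mu,\nu}}(h)$. □

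It remains to show that the network $c$ of **mixture-test** connects $\mathcal D$ to itself. Let $\pi$ be a monotone coupling of $\sigma,\tau\le\mathcal D$. On the support of $\pi$, put
$$\pi^{ab}(x,y)=\pi(x,y)\,\frac{w_a\mu^a(x)}{\mathcal D(x)}\,\frac{w_b\mu^b(y)}{\mathcal D(y)} .$$
Then $\pi=\sum_{a,b}\pi^{ab}$, and the marginals of $\pi^{ab}$ are at most $w_a\mu^a$ and $w_b\mu^b$. For $a=b$ they are carried by the network added in line 2, by Section 4. For $a\ne b$ they are carried by the network added in line 3, by Lemma 13. Hence $c$ carries $(\sigma,\tau)$, and Theorem 1 follows from Corollary 9. □

## 6. The case of an arbitrary distribution

This section proves Theorem 2. We move from $x$ to $y$ by changing the coordinates in cyclic order. As in the cycle lemma [9], the starting position is chosen where a certain potential is smallest.

Let $\ell=\min\{\log n,16H/\varepsilon\}$. If $\ell=\log n$, let all the trees $T_i$ be balanced. Otherwise let $T_i=T(\mathcal D_i)$, where $\mathcal D_i$ is the $i$th marginal. Call $x$ *shallow* if each $x_i$ has depth at most $\ell$ in $T_i$. In the first case all points are shallow. In the second case the depth of $x_i$ is at most $\log(1/\mathcal D(x))$, by (1). So by Markov's inequality, the points that are not shallow have mass at most $\varepsilon/16$.

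For $0\le a\le b\le d$ define
$$q_{a,b}(z)=\mathcal D(z_{\le a})\,\beta_a(z_{(a,b]})\,\beta_b(z_{>b}).$$
Here a measure evaluated on some of its coordinates denotes the corresponding marginal. Note that $|q_{a,b}|\le W^2$.

For $0\le r\le d$, let $S_{r,j}$ consist of the first $j$ terms of the sequence $r+1,\dots,d,1,\dots,r$. We attach a measure $q^{r,j}$ to each of these sets:

- If $j\le d-r$, then $S_{r,j}=(r,b]$ with $b=r+j$, and $q^{r,j}=q_{r,b}$.
- Otherwise $S_{r,j}=[d]\setminus(a,r]$ with $a=r+j-d$, and $q^{r,j}=q_{a,r}$.

**general-test** $(f,\mathcal D,\varepsilon)$

```
1  c ← 0
2  for r = 0,…,d and j = 1,…,d:
3      i ← the element of S_{r,j} not in S_{r,j−1}
4      p ← 4d (q^{r,j−1} + q^{r,j}), restricted to shallow points
5      for each line in direction i:
           add to c the network of Section 3 for T_i and the restriction of p to the line
6  run network-test(f, c, ε/8)
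```

Each pair $(r,j)$ adds mass at most $8dW^2\ell$. So the expected number of queries is $O(W^2d^3\ell/\varepsilon)$, as required.

Now suppose that $f$ is $\varepsilon$-far. Take a witness $(\sigma,\tau)$ from Lemma 8(a). Let $\pi$ be its monotone coupling for which $(X,Y)\sim\pi/|\pi|$ has maximum entropy. We write $\pi(\cdot\,|\,\cdot)$ for conditional probabilities of $(X,Y)$.

Call a pair $(x,y)$ in the support of $\pi$ *regular* if, for all $0\le a\le b\le d$,
$$\pi(y_{(a,b]}\,|\,x)\le4d\,\pi(y_{(a,b]}\,|\,x,y_{\le a}),\qquad\pi(x_{(a,b]}\,|\,y)\le4d\,\pi(x_{(a,b]}\,|\,y,x_{\le a}).\tag{11}$$
Fix $a<d$, and condition on $X$ and $Y_{\le a}$. The likelihood ratio $\pi(Y_{(a,b]}|X)/\pi(Y_{(a,b]}|X,Y_{\le a})$ is a nonnegative supermartingale in $b$, equal to 1 at $b=a$. By the maximal inequality, it ever exceeds $4d$ with probability at most $1/(4d)$. The same holds with $X$ and $Y$ exchanged. By a union bound, at least half the mass of $\pi$ is on regular pairs.

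Let $\pi'$ be the restriction of $\pi$ to regular pairs with both ends shallow. Since $\sigma,\tau\le\mathcal D$,
$$|\pi'|\ge\varepsilon/4-2\cdot\varepsilon/16=\varepsilon/8 .$$
For each pair in its support, choose $r(x,y)\in\{0,\dots,d\}$ minimizing the positive quantity
$$G(r)=\frac{\mathcal D(y_{\le r})\,\pi(x_{\le r}\,|\,y)}{\mathcal D(x_{\le r})\,\pi(y_{\le r}\,|\,x)} .$$
Let $\rho_{r,j}(z)$ be the $\pi'$-mass of the pairs with $r(x,y)=r$ and $z_{S_{r,j}}(x,y)=z$.

**Claim 15.** *$\rho_{r,j}\le4d\,q^{r,j}$.*

**Proof.** Suppose first that $j\le d-r$, so that $S=S_{r,j}=(r,b]$. Split $x=(x^1,x^2,x^3)$ and $y=(y^1,y^2,y^3)$ along the intervals $(0,r]$, $(r,b]$ and $(b,d]$. Then $z=(x^1,y^2,x^3)$. For a pair counted by $\rho_{r,j}(z)$,
$$1\le\frac{G(b)}{G(r)}=\frac{\mathcal D(y^2|y^1)\,\pi(x^2|y,x^1)}{\mathcal D(x^2|x^1)\,\pi(y^2|x,y^1)} .\tag{12}$$
We have $\pi(x,y)\le\mathcal D(x)\pi(y|x)$. Multiply the right side by the ratio in (12) and expand by the chain rule:
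$$\pi(x,y)\le\Big[\mathcal D(x^1)\,\mathcal D(y^2|y^1)\,\mathcal D(x^3|x^1,x^2)\Big]\Big[\pi(y^1|x)\,\pi(y^3|x,y^1,y^2)\Big]\,\pi(x^2|y,x^1).$$

The first bracket is at most $q_{r,b}(z)$, by the definition of $\beta_r$ and $\beta_b$. By Bayes' rule and (11), $\pi(y^1|x)\le4d\,\pi(y^1|x,y^2)$. So the second bracket is at most
$$4d\,\pi(y^1,y^3|x,y^2)=4d\,\Pr[Y=y\mid z_S(X,Y)=z],$$
where the equality is Lemma 10. Therefore
$$\pi(x,y)\le4d\,q_{r,b}(z)\,\Pr[Y=y\mid z_S(X,Y)=z]\;\pi(x^2|y,x^1).$$
With $z$ fixed, sum first over $x^2$ and then over $(y^1,y^3)$. The two probabilities in turn sum to at most 1, which gives the claim.

If $j>d-r$, then $S=[d]\setminus(a,r]$. Split along $(0,a]$, $(a,r]$ and $(r,d]$, so that $z=(y^1,x^2,y^3)$. Now $G(a)/G(r)\ge1$ is the last expression of (12) with $x$ and $y$ exchanged. The same calculation applies with this exchange, starting from $\pi(x,y)\le\mathcal D(y)\pi(x|y)$ and using the second half of (11). □

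Fix $(r,j)$ with $j\ge1$, and let $i$ and $p$ be as in the algorithm. Hybrids of shallow points are shallow, so $\rho_{r,j-1},\rho_{r,j}\le p$ by Claim 15. Consecutive hybrids differ only by an upward move in direction $i$. Hence on every line in that direction, the restrictions of these measures satisfy $\rho_{r,j-1}\preceq\rho_{r,j}$. By Section 3, the networks added for $(r,j)$ together carry $(\rho_{r,j-1},\rho_{r,j})$.

Summing over $j$ and $r$ shows that $c$ carries $(\sum_r\rho_{r,0},\sum_r\rho_{r,d})$. These are the marginals of $\pi'$. By Lemma 8(b), the violating arcs have $c$-mass at least $\varepsilon/8$, so the algorithm rejects with probability at least $2/3$. This proves Theorem 2. □

## 7. A lower bound

We prove Theorem 3. Hiding one of many large matchings is the method of Fischer et al. [11] for general posets. Yoshida [22] obtained nearly optimal bounds for real ranges by using translations by vectors in convex position, and we use that idea. The additional step here is to embed the poset in a cube of small dimension so that queries outside the poset are of little use.

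Fix integers $s>\max\{2,2/\delta\}$ and $t>1/\delta$, and let $R$ be a large integer. By pigeonhole, there is a set $\Lambda_0\subseteq[R]^s$ of at least $R^{s-2}/s$ vectors of equal Euclidean norm. Put
$$\Gamma=[4stR]^s,\qquad\Lambda=\Lambda_0^t,\qquad M=|\Gamma|^t,\qquad m=\lceil2\log M\rceil,\qquad U=32m^2 .$$
All vectors in $\Lambda$ have the same norm, and $|\Lambda|=\Omega(M^{1-2/s})$.

For each $a\in\Gamma^t$, independently form sets $A_a,B_a\subseteq[U]$, each from $m$ uniform draws with replacement. Consider two properties.

(i) Every subset of $[U]$ of size at most $U/2$ contains $A_a$ for fewer than $U$ indices $a$, and contains $B_b$ for fewer than $U$ indices $b$.

(ii) At most $M|\Lambda|/16$ pairs $(a,b)$ with $b-a\in\Lambda$ have $A_a\cap B_b\ne\emptyset$.

Property (i) fails with probability at most $2\cdot2^UM^U2^{-mU}\le2(2/M)^U$. Two of the sets intersect with probability at most $m^2/U=1/32$, so (ii) fails with probability at most $1/2$. Fix sets with both properties.

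Let $d=t|\Gamma|+U$, and view points of $\{0,1\}^d$ as subsets of the disjoint union of $[t]\times\Gamma$ and $[U]$. For $a,b\in\Gamma^t$ define
$$x_a=\{(j,a_j):j\in[t]\}\cup A_a,\qquad y_b=\{(j,\alpha):b_j-\alpha\in\Lambda_0\}\cup([U]\setminus B_b).$$
Then $x_a\le y_b$ exactly when $b-a\in\Lambda$ and $A_a\cap B_b=\emptyset$. Let $\mathcal D$ be the equal-weight mixture of these $k=2M$ point masses. For large $R$ we have $d\le k^\delta$.

Call $z$ *low* if $|z\cap[U]|\le U/2$, and *high* otherwise. The points $x_a$ are low and the points $y_b$ are high. For $v\in\Lambda$, let
$$\varphi(a)=-v\cdot a,\qquad\psi(b)=v\cdot v-v\cdot b-\tfrac12 .$$
If $b-a\in\Lambda$, then $\varphi(a)>\psi(b)$ holds exactly when $b-a=v$, by the Cauchy–Schwarz inequality and integrality. Define
$$f_v(z)=\begin{cases}\max\{\varphi(a):x_a\le z\}&\text{if $z$ is low},\\ \min\{\psi(b):z\le y_b\}&\text{if $z$ is high}.\end{cases}$$
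An empty maximum is $-C$ and an empty minimum is $C$, where $C$ exceeds all values of $|\varphi|$ and $|\psi|$.

*Most of the $f_v$ are far from monotone.* For each $v$, at least $3M/4$ indices $a$ have $a+v\in\Gamma^t$. By (ii), for at least $3|\Lambda|/4$ vectors $v$, at least $M/2$ of these indices satisfy $x_a\le y_{a+v}$. Each such pair is violating, since
$$f_v(x_a)\ge\varphi(a)>\psi(a+v)\ge f_v(y_{a+v}).$$
These pairs use distinct mixture components, so $f_v$ is $1/4$-far.

*Each pair of points is violating for few $v$.* The function $f_v$ is monotone on the low points and on the high points, and no high point lies below a low point. So a violating pair $z\le z'$ has $z$ low and $z'$ high. It also satisfies $x_a\le z\le z'\le y_b$ for some $a,b$ with $\varphi(a)>\psi(b)$, which forces $v=b-a$. By (i), a given pair $(z,z')$ is violating for at most $U^2$ vectors $v$.

Choose $v$ uniformly among the vectors for which $f_v$ is $1/4$-far. A pair tester that uses $P$ pairs in expectation must satisfy $2/3\le4PU^2/(3|\Lambda|)$. Hence $P\ge|\Lambda|/(2U^2)=\Omega(k^{1-\delta})$.

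A one-sided tester can reject only if its queries contain a violating pair. Suppose it is non-adaptive and makes $Q$ queries in expectation. It makes more than $3Q$ queries with probability at most $1/3$, so $1/3\le4(3Q)^2U^2/(3|\Lambda|)$. Hence $Q\ge\sqrt{|\Lambda|}/(6U)=\Omega(k^{1/2-\delta})$. □

## 8. Proof of Lemma 8

(a) Choose $\eta>0$ smaller than every positive difference between values of $f$. Among measures $\pi$ on pairs $x\le y$ whose marginals $\sigma,\tau$ are both at most $\mathcal D$, maximize
$$\sum_{x\le y}\pi(x,y)\,(f(x)-f(y)-\eta)=\langle\sigma,f\rangle-\langle\tau,f\rangle-\eta|\sigma| .$$
Violating pairs have positive coefficients and all other pairs have negative ones. So every maximizer is supported on violating pairs. The objective depends only on the marginals. Hence every monotone coupling of the marginals of a maximizer is again a maximizer, and these marginals form a witness.

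Every violating pair $(x,y)$ has $\sigma(x)=\mathcal D(x)$ or $\tau(y)=\mathcal D(y)$, since otherwise $\pi(x,y)$ could be increased. So $f$ is monotone outside $\{\sigma=\mathcal D\}\cup\{\tau=\mathcal D\}$. This set has $\mathcal D$-mass at most $2|\sigma|$, and therefore $2|\sigma|\ge\varepsilon$.

(b) Let $\sigma',\tau'$ be the marginals of $\pi'$. For a function $0\le\phi\le c$ on arcs, consider its vector of net outflows. These vectors form a compact convex set, and their largest inner product with a function $h$ is $V_c(h)$. Since $c$ carries $(\sigma',\tau')$, no hyperplane separates $\sigma'-\tau'$ from this set. So some $0\le\phi\le c$ has net outflow $\sigma'-\tau'$.

The arcs form an acyclic graph, so $\phi$ decomposes into weighted increasing paths from $(\sigma'-\tau')_+$ to $(\tau'-\sigma')_+$. Their endpoints, together with mass $\min\{\sigma'(x),\tau'(x)\}$ on each pair $(x,x)$, form a monotone coupling $\pi''$ of $\sigma'$ and $\tau'$.

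Now $\pi-\pi'+\pi''$ is a monotone coupling of the witness, so $\pi''$ is supported on violating pairs. In particular it has no diagonal mass, and the paths have total weight $|\pi'|$. Each path joins a violating pair and so contains a violating arc. The violating arcs therefore have $\phi$-mass, and hence $c$-mass, at least $|\pi'|$. □

## 9. Proof of Lemma 14

The proof derives a pointwise density bound from an entropy inequality. Rajala [18] used this principle, with repeated bisection, for optimal transport in metric measure spaces. Pairing complementary midpoints is a device of Ollivier and Villani [17]. Entropy-optimizing couplings are used to study convexity of entropy on graphs in [20,21].

Let $\lambda=\prod_i(\mu_i+\nu_i)/2$. Take three copies of the cube, with vertex capacities $\sigma$, $\lambda$ and $\tau$. Join each point by an arc of infinite capacity to every point of the next copy that is greater than or equal to it. Given a flow of value $|\sigma|$ from the first copy to the third, its load on the middle copy is the required $\rho$.

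By the max-flow min-cut theorem, it suffices to prove
$$\sigma(A)+\lambda(B)+\tau(C)\ge|\sigma|$$
whenever every chain $x\le z\le y$ has $x\in A$, $z\in B$ or $y\in C$.

Restrict a monotone coupling of $\sigma$ and $\tau$ to pairs with $x\notin A$ and $y\notin C$. The remaining mass $m$ is at least $|\sigma|-\sigma(A)-\tau(C)$. We will show that $\lambda(B)\ge m$, and may assume $m>0$.

Normalize the restricted coupling. Let $(X,Y)$ have maximum entropy among monotone couplings with the same marginals. Then
$$\Pr[X=x]\le\mu(x)/m,\qquad\Pr[Y=y]\le\nu(y)/m.\tag{13}$$
Also $X\notin A$ and $Y\notin C$, so every hybrid of $X$ and $Y$ lies in $B$.

Fix $S\subseteq[d]$, with complement $\bar S$. Let $Z=z_S(X,Y)$ and $Z'=z_{\bar S}(X,Y)$. By Lemma 10, $H(X,Y)=H(Z)+H(X|Z,Y)+H(Y|Z,X)$, and similarly for $Z'$. Written in coordinates, these identities are
$$H(X,Y)=H(Z)+H(X_S\,|\,X_{\bar S},Y)+H(Y_{\bar S}\,|\,Y_S,X),$$
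$$H(X,Y)=H(Z')+H(X_{\bar S}\,|\,X_S,Y)+H(Y_S\,|\,Y_{\bar S},X).$$
The two middle terms sum to at most $H(X|Y)$, and the two last terms sum to at most $H(Y|X)$. Adding the identities gives
$$H(Z)+H(Z')\ge H(X)+H(Y).\tag{14}$$

Let $\kappa_S=\prod_{i\in S}\nu_i\times\prod_{i\notin S}\mu_i$. Since $\mu$ and $\nu$ are products,
$$\kappa_S(Z)\,\kappa_{\bar S}(Z')=\mu(X)\,\nu(Y).$$
Since $Z\in B$, Jensen's inequality gives $\log\kappa_S(B)\ge H(Z)+\mathbf E\log\kappa_S(Z)$, and likewise for $Z'$ and $\kappa_{\bar S}$. Using (14) and then (13),
$$\log\kappa_S(B)+\log\kappa_{\bar S}(B)\ge H(X)+\mathbf E\log\mu(X)+H(Y)+\mathbf E\log\nu(Y)\ge2\log m .$$
By the inequality of arithmetic and geometric means, $\kappa_S(B)+\kappa_{\bar S}(B)\ge2m$. Finally $\lambda=2^{-d}\sum_S\kappa_S$, so averaging over $S$ gives $\lambda(B)\ge m$. □

## 10. Future work

(1) *A dimension-free bound for mixtures:* We do not know whether the factor $\log(2d)$ or the additive term $d$ in Theorem 1 is needed.

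(2) *The dependence on $k$:* Theorems 1 and 3 determine the exponent of $k$ for pair testers. For general non-adaptive one-sided testers they only place it between $1/2$ and $1$. Theorem 3 says nothing about adaptive testers.

(3) *Hidden Markov models:* One factor of $d$ in Theorem 2 comes from the choice of starting position, and another from the union bound after (11). It would be interesting to know whether nearly linear dependence on $d$ is possible when $W$ is bounded.
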